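# Tumor suppression by arbitrarily weak antiangiogenic modulation in a glioblastoma model with strong oxytaxis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the antiangiogenic control can achieve in the glioblastoma model of Forero-Hernández, Guillén-González and Villamizar-Roa, in smooth bounded domains of dimension two or three. We use no chemotherapy, and fix a constant dose at which the tumor is a net consumer of oxygen at the normal oxygen level. If the oxytactic sensitivity $\chi$ is large enough, a modulation of this dose with prescribed, arbitrarily small amplitude and spatial support takes the saturated tumor below any prescribed positive mass in any prescribed time, and keeps it there. If the modulation may act in the whole domain, the densities approximately reachable as $\chi\to\infty$ are exactly the nonnegative ones whose mean does not exceed the carrying capacity. In dimension two and for large $\chi$, the mass can eventually be suppressed from every initial state, although under the constant dose every nontrivial tumor saturates. When the untreated tumor is also a net consumer, we deduce that the turnpike property fails for large $\chi$ in the planar optimal control problem with constant weights and normal oxygen target. The proof uses convex integration for the hyperbolic limit of the model.

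## 1. Introduction

Cells that follow the gradient of a substance which they consume are commonly described by systems of Keller–Segel type [9]. In glioblastoma this substance is oxygen, and antiangiogenic drugs act on its supply. Such a drug kills no cell directly, so it is natural to ask how far it can reduce a tumor on its own.

We study this question for the model proposed by Forero-Hernández, Guillén-González and Villamizar-Roa [5]. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain and $Q=\Omega\times(0,T)$. The cell density $u$ and the oxygen concentration $\sigma$ satisfy

$$
\begin{cases}
\partial_tu=D_u\Delta u-\chi\nabla\cdot(u\nabla\sigma)+\rho(\sigma)u(\alpha-u)-\kappa\mathbf c\,u\sigma,\\
\partial_t\sigma=D_\sigma\Delta\sigma+\gamma(\beta-\sigma)-f(\sigma)u+(1-\mathbf s)S_cu,\\
\partial_{\mathbf n}u=\partial_{\mathbf n}\sigma=0\quad\text{on }\partial\Omega,
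\end{cases}\tag{1.1}
$$

where $f(\sigma)=A_{ox}\sigma/(k_{ox}+\sigma)$ and all parameters are positive. The controls $\mathbf c(x,t),\mathbf s(x,t)\in[0,1]$ are the chemotherapy and the antiangiogenic dose. We assume that $\rho\in C^\infty[0,\infty)$, that $\rho\ge\rho_{\min}>0$, and that $\rho'$ is bounded.

For $d=2$, the authors of [5] prove that nonnegative data in $L^2\times H^1$ give a unique weak-strong solution, that optimal therapies exist, and that they satisfy first-order conditions. These results do not say how small the tumor can be made. One of their simulations suggests a mechanism: when the cells aggregate, the term $-\rho u^2$ lowers the tumor volume. Kiselev and Ryzhik [10] proved a related enhancement of reactions for cells that produce their attractant. Cells that consume it move away from crowded regions, so a therapy that aggregates them must work against a restoring force which grows with $\chi$.

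Earlier controllability results for chemotaxis are of a different kind. Those of Guo and Zhang [7], Chaves-Silva and Guerrero [3], and Tao and Zhang [17] are local around a trajectory. Tao and Yang [16] obtain global results for chemotaxis–fluid systems with boundary controls, which are not required to be small. Here the control is arbitrarily small in $L^\infty$ and enters only the oxygen equation, yet it produces a large change of the state.

We write $\bar u$ for the mean of $u$ over $\Omega$, $L^p(X)$ for $L^p(0,T;X)$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Fix a constant dose $s_0\in(0,1)$, put $h(\sigma)=f(\sigma)-(1-s_0)S_c$, and assume

$$h(\beta)>0.\tag{1.2}$$

This always holds for $s_0$ close to $1$. It holds for every $s_0$ when $S_c<f(\beta)$, as in [5, Table 1]. Let $\sigma_*<\beta$ be the zero of $h$. The *saturated state* is the equilibrium $[\alpha,\sigma_\alpha]$, where $\sigma_\alpha\in(\sigma_*,\beta)$ solves $\gamma(\beta-\sigma_\alpha)=\alpha h(\sigma_\alpha)$.

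For a nonempty connected open set $\omega\subset\Omega$ and $0<\delta\le\min\{s_0,1-s_0,h(\beta)/S_c\}$, define

$$\mathcal S(\omega,\delta)=\{\mathbf s\text{ measurable}:\ |\mathbf s(x,t)-s_0|\le\delta\mathbf 1_\omega(x)\}.$$

**Definition 1.1.** A *strong solution* is a nonnegative pair $[u,\sigma]$ satisfying (1.1) almost everywhere, with $u,\sigma\in L^2(H^2)\cap H^1(L^2)$ and $u,\sigma,\nabla\sigma\in L^\infty(Q)$ on bounded time intervals.

Strong solutions are unique, by the energy estimate in $L^2\times H^1$. For $d=2$ they coincide with the weak-strong solutions of [5]. Our main result is the following.

**Theorem 1.2.** *Let $d\in\{2,3\}$ and $\mathbf c=0$, and assume (1.2). For all $\omega,\delta$ as above and all $T,\eta>0$, there is $\chi_0$ with the following property. If $\chi\ge\chi_0$, there is $\mathbf s\in\mathcal S(\omega,\delta)$ for which (1.1) has a global bounded strong solution that starts from the saturated state and satisfies*
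$$\bar u(t)\le\eta\qquad\text{for all }t\ge T.$$

When $\omega=\Omega$, the shape of the tumor can also be prescribed. Let $\mathcal R_\chi(T)$ be the set of values $u(T)$ of strong solutions starting from the saturated state, with $\mathbf c=0$ and $\mathbf s\in\mathcal S(\Omega,\delta)$.

**Theorem 1.3.** *Let $d\in\{2,3\}$ and $T>0$, and assume (1.2). For $u_T\in L^2(\Omega)$,*
$$\lim_{\chi\to\infty}\operatorname{dist}_{L^2}(u_T,\mathcal R_\chi(T))=0\quad\Longleftrightarrow\quad u_T\ge0\ \text{ and }\ \bar u_T\le\alpha.$$

In dimension two we can treat arbitrary data and compare with the constant dose.

**Theorem 1.4.** *Let $d=2$ and $\mathbf c=0$, assume (1.2), and fix $\omega,\delta,\eta$ as above. There is $\chi_1$ such that, for $\chi\ge\chi_1$ and all nonnegative $[u_0,\sigma_0]\in L^2\times H^1$ with $u_0\not\equiv0$:*

1. *the solution with $\mathbf s\equiv s_0$ converges uniformly to $[\alpha,\sigma_\alpha]$;*
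2. *there is $\mathbf s\in\mathcal S(\omega,\delta)$ whose solution is bounded for large $t$ and satisfies $\bar u(t)\le\eta$ for all large $t$.*

Finally, consider the optimal control problem of [5] with constant positive weights and oxygen target $\beta$. Let $V_\chi(T)$ be the minimum of

$$\int_Q\Big[\frac{k_1}2u^2+\frac{k_2}2(\sigma-\beta)^2+k_3\mathbf c+k_4\mathbf s\Big]+\int_\Omega\Big[\frac{l_1}2u^2+\frac{l_2}2(\sigma-\beta)^2\Big](T)$$

subject to (1.1), $0\le\mathbf c,\mathbf s\le1$ and $\int_Q\mathbf c\le c_{max}$, with $c_{max}$ fixed. A *steady state* is a nonnegative stationary solution in $H^1\times H^2$ with $0\le\mathbf s(x)\le1$ and $\mathbf c=0$. No other stationary chemotherapy respects the budget for large $T$.

**Theorem 1.5.** *Let $d=2$ and $S_c<f(\beta)$. Fix nonnegative data in $L^2\times H^1$ with $\log u_0\in L^1$ and $\sigma_0\in L^\infty$. Then:*

1. *$\lim_{\chi\to\infty}\limsup_{T\to\infty}V_\chi(T)/T=0$;*
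2. *every admissible state satisfies $\frac1T\int_0^T\bar u\ge\frac{c}{1+\chi^2}-\frac CT$;*
3. *every steady state with $u\not\equiv0$ satisfies $\bar u\ge c_*$.*

*The positive constants $c,C,c_*$ do not depend on $\chi$, $T$ or the controls. Consequently, for large $\chi$ there is no steady state $[u_\infty,\sigma_\infty]$ for which optimal densities $u^*_T$ satisfy $\frac1T\int_0^T\|u_T^*-u_\infty\|_{L^1}\to0$ as $T\to\infty$.*

Thus the turnpike property [15] fails. Part 2 also shows that the requirement of large $\chi$ cannot be dropped from Theorem 1.2 when $d=2$ and $S_c<f(\beta)$. We do not estimate the thresholds, and the therapies oscillate on many scales. The results describe the model and are not treatment protocols.

The idea of the proof is as follows. On the time scale $\chi^{-1/2}$, system (1.1) reduces to

$$\partial_\tau n+\nabla\cdot(n\nabla\phi)=0,\qquad\partial_\tau\phi=-bn,\tag{1.3}$$

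and the therapy lets $b$ vary slightly around $1$. This system is hyperbolic, and its weak waves can be produced at almost no cost. A superposition of many generations of waves creates filaments of very high density. Cells die quickly in these filaments, and the filaments can carry any prescribed flux.

The construction adapts the corrugations of Nash and Gromov [14, 6], the laminates of Müller and Šverák [13], and the cancellation of errors by averaged quadratic terms used in [4] and, in control theory, in [1]. To return to (1.1) we use singular-limit energy estimates in the spirit of [11], and Xiang's feedback form [19] of the Lebeau–Robbiano method [12]. The entropy in Section 4 is that of Winkler [18]; see [8] for nonconvex domains.

Section 2 treats system (1.3). Section 3 proves Theorem 1.2 and the sufficiency in Theorem 1.3. Section 4 proves the necessity and Theorem 1.4, and Section 5 proves Theorem 1.5. The appendix contains an auxiliary inequality.

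## 2. Convex Integration for the Limit System

In this section a *pair* is $[n,\phi]\in C^\infty(\mathbb R^d\times\mathbb R)^2$ with $n>0$. We write $z=(x,\tau)$ and associate with each pair the functions

$$E=\partial_\tau n+\nabla\cdot(n\nabla\phi),\qquad b=-\partial_\tau\phi/n.$$

Let $G\subset\mathbb R^{d+1}$ be nonempty, bounded and open. A *modification* of a pair is a pair that coincides with it outside a compact subset of $G$.

### 2.1. The Flux Carried by One Wave

**Lemma 2.1.** *Let $[n,\phi]$ be a pair, $e$ a unit vector, $c\in\mathbb R$ and $a\in C_c^\infty(G)$. Suppose that $v:=c-e\cdot\nabla\phi>0$ and $a^2\le nv/4$ on $\operatorname{supp}a$, and put $\xi=a/\sqrt{nv}$. For large $\lambda$ there are pairs $[n',\phi']$, equal to $[n,\phi]$ outside $\operatorname{supp}a$, such that on $\operatorname{supp}a$, up to uniform errors $O(1/\lambda)$,*
$$E'=E+\nabla\cdot(a^2e),\quad|n'-n|\le Cn|\xi|,\quad|\nabla(\phi'-\phi)|\le2v|\xi|,\quad|\partial_\tau(\phi'-\phi)|\le2|c|v|\xi|.$$
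*Here $C$ is an absolute constant.*

*Proof.* Extend $\xi$ by zero and put $r=\xi\sqrt{2-\xi^2}$, so that $\sqrt{1-r^2}=1-\xi^2$. With $\theta=\lambda(e\cdot x-c\tau)$, set

$$\phi'=\phi+\lambda^{-1}vr\sin\theta,\qquad n'=N_0(z,\theta)+\lambda^{-1}N_1(z,\theta),\qquad N_0=\frac{n(1-\xi^2)}{1-r\cos\theta}.$$

Denote the mean in $\theta$ by $\langle\cdot\rangle$. Then $\langle N_0\rangle=n$ and $\langle N_0vr\cos\theta\rangle=nv\xi^2=a^2$. Since $N_0v(1-r\cos\theta)$ does not depend on $\theta$, the term of order $\lambda$ in $E'$ vanishes, and

$$E'=E_0-\partial_\theta[v(1-r\cos\theta)N_1]+O(1/\lambda),$$
$$E_0=\partial_\tau N_0+\nabla_x\cdot\big(N_0(\nabla\phi+vr\cos\theta\,e)\big)+\partial_\theta\big[N_0\,e\cdot\nabla(vr)\sin\theta\big].$$

We have $\langle E_0\rangle=E+\nabla\cdot(a^2e)$. It suffices to choose $v(1-r\cos\theta)N_1=\int_0^\theta(E_0-\langle E_0\rangle)$, which is periodic and vanishes outside $\operatorname{supp}a$. The three bounds follow from the formulas. ∎

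**Lemma 2.2.** *For each $M\ge1$ there are $C,\nu_0>0$ with the following property. Suppose that $1/M\le n\le M$ and $|\nabla\phi|+|\partial_\tau\phi|\le M$ in $G$. Let $\mathbf J\in C_c^\infty(G;\mathbb R^d)$ satisfy $|\mathbf J|\le\nu\le\nu_0$. Then for every $\eta>0$ there is a modification with*
$$|E'-E+\nabla\cdot\mathbf J|\le\eta,\qquad|n'-n|+|b'-b|\le C\sqrt\nu.$$

*Proof.* Take $\zeta\in C_c^\infty(G;[0,1])$ equal to $1$ on $\operatorname{supp}\mathbf J$. Then

$$-\mathbf J=\sum_{k,\pm}(a_k^\pm)^2(\pm e_k),\qquad a_k^\pm=\sqrt\nu\,\zeta\mp\frac{\mathbf J_k}{4\sqrt\nu}.\tag{2.1}$$

Apply Lemma 2.1 successively to these $2d$ terms, with $c=2M$. ∎

### 2.2. High Densities

The next lemma gives approximate one-dimensional solutions of (1.3) with very large density. The exponent $5/4$ could be replaced by any number in $(1,3/2)$.

**Lemma 2.3.** *For each $M\ge1$ there are $c_M,C_M>0$ with the following property. Let $n_0,b\in[1/M,M]$, $|q_0|\le M$, $H\ge M$ and $\nu>0$, and let $S$ be an open square in the $(y,\theta)$ plane. There is a smooth family $W^p$, $p\in[0,1]$, supported in a fixed compact subset of $S$ and with $W^0=0$, such that*
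$$n=n_0-W^p_{y\theta},\qquad q=q_0+bW^p_{yy},\qquad j=n_0q_0+W^p_{\theta\theta}$$
*satisfy everywhere*
$$|nq-j|<\nu,\qquad n_0/3<n<2H,\qquad|q|<C_MH.\tag{2.2}$$
*For $p=1$, the set $\{n>H\}$ has measure greater than $c_MH^{-5/4}|S|$.*

*Proof.* We may assume that $\nu$ is as small as we please.

***Step 1:** Splitting a state.* For $n>0$, let $c_-<0<c_+$ be the roots of $c^2-qc-bn=0$. In the space of triples $(n,q,j)$ put

$$\zeta_\pm=A_\pm(1,\,b/c_\pm,\,c_\pm),\qquad A_\pm^2=\nu|c_\pm|/(2b).$$

A displacement by $t\zeta_\pm$ changes $nq-j$ by exactly $\pm t^2\nu/2$.

Split a state $Z$ with $j=nq$ into $Z\pm\zeta_+$. Then split each of these two states along its own vector $\zeta_-$. The four resulting states again satisfy $j=nq$, and $|nq-j|\le\nu/2$ on the three segments. By Taylor's formula and $c_+c_-=-bn$, the mean of a smooth function $F(n,q)$ over the four states is

$$F+\frac{\nu(c_+-c_-)}{4bn}\,(nF_{nn}+bF_{qq})+O(\nu^{3/2}),\tag{2.3}$$

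uniformly on compact subsets of $\{n>0\}$.

***Step 2:** Iteration.* Take

$$F=n^{5/4}-(n_0/2)^{5/4}-k(q-q_0)^2,\qquad B=\{0<n\le H,\ F\ge0\}.$$

The set $B$ is compact, and on it $n\ge n_0/2$ and $|q-q_0|\le k^{-1/2}H^{5/8}$. Fix $k=k(M)>0$ so small that $nF_{nn}+bF_{qq}=\frac5{16}n^{1/4}-2bk>0$ on $B$.

Define a random walk starting at $Z_0=(n_0,q_0)$. If $Z_i\in B$, choose $Z_{i+1}$ uniformly among its four descendants. Otherwise put $Z_{i+1}=Z_i$. All segments stay within $O(\sqrt\nu)$ of $B$, so they lie in the open set (2.2). By (2.3), for small $\nu$,

$$\mathbb EF(Z_{i+1})-\mathbb EF(Z_i)\ge c\nu\,\mathbb P(Z_i\in B).$$

Since $F(Z_i)\le(2H)^{5/4}$, it follows that $\mathbb P(Z_i\in B)\to0$. Outside $B$ we have $F<0$ or $n>H$. Hence

$$(1-2^{-5/4})n_0^{5/4}=F(Z_0)\le(2H)^{5/4}\big[\mathbb P(n_i>H)+\mathbb P(Z_i\in B)\big].$$

After finitely many generations, $\mathbb P(n_i>H)\ge2c_MH^{-5/4}$.

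***Step 3:** Realization.* Suppose that $(n,q,j)$ equals a constant $Z$ on an open set $O\subset S$, and that $Z$ is to be split along $\zeta=A(1,b/c,c)$. Add to $W$ the function

$$\lambda^{-2}(A/c)\,\varphi(y,\theta)\,P(\lambda(y-c\theta)).$$

Here $\varphi\in C_c^\infty(O;[0,1])$ equals $1$ on most of $O$, and $P$ is smooth and periodic. We require that $|P''|\le1$, and that $P''$ take each of the values $\pm1$ on an interval of almost half the period.

The triple becomes $Z+\varphi P''\zeta+O(1/\lambda)$, with no error in the interior of $\{\varphi=1\}$. For large $\lambda$ it satisfies (2.2), also when the added function is multiplied by a number in $[0,1]$. It equals $Z\pm\zeta$ on two open sets whose measures are as close to $|O|/2$ as we wish.

Carry this out along the finite tree of Step 2. Switching on the perturbations one after another as $p$ goes from $0$ to $1$ gives the family $W^p$. ∎

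### 2.3. Arbitrary Fluxes

By Lemma 2.1, a region of density $H$ can carry a flux $o(H^{3/2})$ with a small change of $b$. Filaments of volume fraction $H^{-5/4}$ can therefore carry any given mean flux.

**Proposition 2.4.** *Let $[n,\phi]$ be a pair with $b>0$ on $\overline G$. Let $a\in C_c^\infty(G)$, let $e$ be a unit vector, and let $\eta>0$. There is a modification with*
$$|E'-E-\nabla\cdot(a^2e)|\le\eta,\qquad|b'-b|\le\eta,\qquad n'\ge n/5,\qquad\int_G(n')^2\ge1/\eta.$$

*Proof.* We may take $e=e_1$. Let $K\subset G$ be a compact set of positive measure containing $\operatorname{supp}a$. Let $M$ bound $n,1/n,b,1/b$ and $|\nabla\phi|$ on $\overline G$. We will choose $H$ large, then $\nu$ small, and then the frequencies large.

***Step 1:** A two-scale profile.* For each $z_0\in K$ apply Lemma 2.3 to $(n,\partial_2\phi,b)(z_0)$. The inequalities (2.2) are strict. They therefore persist, with the same $W^p$, when this triple is replaced by its value at any $z$ near $z_0$. The same holds for the inequality $n-W^1_{y\theta}>H$ on a relatively compact open subset of relative measure at least $c_MH^{-5/4}$.

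Cover $K$ by cubes $\mathsf Q_i$ of a grid so fine that each concentric cube $3\mathsf Q_i$ lies in $G$ and in one of these neighborhoods. Let $W_i^p$ be the corresponding family. Color the cubes with $4^{d+1}$ colors so that cubes $3\mathsf Q_i$ of equal color are disjoint. Assign to the colors fixed disjoint squares in the torus $\mathbb T^2$. By a translation and the scaling $W\mapsto r^2W(\cdot/r)$, place $W_i^p$ in the square of its color.

Choose a smooth $w_i$, supported in the set where the density exceeds $H$, with $\int_{\mathbb T^2}w_i^2=1$ and $w_i^2\le CH^{5/4}$. Here $C$ depends only on $M$ and $d$. Take $\zeta_i\in C_c^\infty(2\mathsf Q_i;[0,1])$ with $\sum\zeta_i^2=1$ on $K$, and $p_i\in C_c^\infty(3\mathsf Q_i;[0,1])$ equal to $1$ on $2\mathsf Q_i$. Set

$$W(z,y,\theta)=\sum_iW_i^{p_i(z)}(y,\theta),\qquad w(z,y,\theta)=\sum_i\zeta_i(z)w_i(y,\theta).$$

In each sum the terms have disjoint supports. Hence (2.2) holds at every $z\in G$ with base triple $(n,\partial_2\phi,b)(z)$, and $n-W_{y\theta}\ge H$ on $\operatorname{supp}w$. Moreover, $w^2$ has mean $1$ over $\mathbb T^2$ when $z\in K$.

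***Step 2:** Moving the flux onto the filaments.* Use the index $0$ for time, and define

$$V_0=-W_{y\theta},\quad V_1=-W_{y\theta}\partial_1\phi+a^2(w^2-1),\quad V_2=W_{\theta\theta},\quad V_3=-W_{y\theta}\partial_3\phi,$$

omitting $V_3$ if $d=2$. This field has zero mean over $\mathbb T^2$, and $\partial_\theta V_0+\partial_yV_2=0$. Put $D_0=\partial_\theta$, $D_2=\partial_y$ and $D_1=D_3=0$, and let

$$\Xi_{kl}=\Delta_{y,\theta}^{-1}(D_lV_k-D_kV_l),\qquad V_k^\lambda=\lambda^{-1}\sum_l\partial_l\big[\Xi_{kl}(z,\lambda x_2,\lambda\tau)\big].$$

Since $\Xi$ is antisymmetric, $V^\lambda$ is divergence free in space-time. It has compact support in $G$, and $V^\lambda=V+O(1/\lambda)$. From now on, profiles are evaluated at $(y,\theta)=\lambda(x_2,\tau)$.

Set $n_1=n+V_0^\lambda$ and $\phi_1=\phi+\lambda^{-1}bW_y$. Up to errors $O(1/\lambda)$,

$$n_1=n-W_{y\theta},\qquad\nabla\phi_1=\nabla\phi+bW_{yy}e_2,\qquad b_1=b.$$

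Furthermore, $E_1-E=\nabla\cdot\big(n_1\nabla\phi_1-n\nabla\phi-(V_1^\lambda,\dots,V_d^\lambda)\big)$. Comparing components and using (2.2), we obtain for large $\lambda$

$$E_1=E+\nabla\cdot\big(a^2(1-w^2)e_1+\mathbf J\big),\qquad\mathbf J\in C_c^\infty(G;\mathbb R^d),\quad|\mathbf J|\le2\nu.$$

Also $n_1\ge n/4$, and $\int_Kw^2\to|K|$. Thus $n_1\ge H/2$ on a set of measure at least $cH^{-5/4}$, and $\int_Gn_1^2\ge cH^{3/4}$.

***Step 3:** Carrying the flux.* Apply Lemma 2.1 to $[n_1,\phi_1]$ with amplitude $aw$, direction $e_1$ and speed $\sqrt H$. On the support of $aw$ we have $n_1\ge H/2$ and $\sqrt H/2\le v\le2\sqrt H$. Hence $|\xi|\le CH^{-1/8}$.

This step adds $\nabla\cdot(a^2w^2e_1)$ to $E_1$, with an arbitrarily small error. It multiplies $n_1$ by $1+O(H^{-1/8})$ and changes $b_1$ by $O(H^{-1/8})$, with constants independent of $\nu$. We now fix $H$ large.

The new pair satisfies the hypotheses of Lemma 2.2 with a bound that depends on $H$ and not on $\nu$. For small $\nu$, that lemma removes $\nabla\cdot\mathbf J$ and completes the proof. ∎

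### 2.4. Exact Solutions

An *$\eta$-motion* is a smooth solution of

$$\partial_\tau n+\nabla\cdot(n\nabla\Phi)=0,\qquad n>0,\qquad\Big|\frac{1-\partial_\tau\Phi}{n}-1\Big|\le\eta,$$

which equals $[1,0]$ for $\tau$ near $0$, and for $x$ outside a compact subset of $\omega$.

**Proposition 2.5.** *Let $\eta>0$.*

*(a) There are $2$-periodic $\eta$-motions, for which the flow of $\nabla\Phi$ is also $2$-periodic, with $\int_0^2\int_\Omega n^2$ arbitrarily large.*

*(b) Let $n_1>0$, $n_1-1\in C_c^\infty(\omega)$ and $\int(n_1-1)=0$. There is an $\eta$-motion on $[0,1]$ with $|n(\cdot,1)-n_1|\le\eta$.*

*Proof.* Let $G=\omega\times(0,1)$. Suppose that a pair equals $[1,-\tau]$ near $\tau=0$ and outside a compact subset of $\omega$. Suppose also that for $\tau\in[0,1]$ it satisfies $|E|+|b-1|\le\eta'$ and $n\ge n_*$. Let $\tilde n$ solve the continuity equation with velocity $\nabla\phi$ and $\tilde n(\cdot,0)=1$.

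Along the flow, $\log(n/\tilde n)$ has derivative $E/n$, so $|\log(n/\tilde n)|\le\eta'/n_*$. If $n_*$ does not depend on $\eta'$, then $[\tilde n,\phi+\tau]$ is an $\eta$-motion for small $\eta'$.

(a) Apply Proposition 2.4 to $[1,-\tau]$ with $a=0$, and correct the density as above. The resulting $\Phi$ vanishes near $\tau=0$ and near $\tau=1$. Extend the motion by $n(x,2-\tau)=n(x,\tau)$ and $\Phi(x,2-\tau)=-\Phi(x,\tau)$, and then periodically. The equation and the inequality are preserved. On $[1,2]$ the flow retraces its path.

(b) Put $n=1+\vartheta(\tau)(n_1-1)$ and $\phi=-\int_0^\tau n$, so that $b=1$. Choose a smooth $\vartheta\le1$, vanishing for $\tau\le1/4$, with

$$\vartheta(1)=1,\qquad\vartheta'(1)=0,\qquad\int_0^1\vartheta=0.$$

We take its negative part so small that $n>0$.

Since $\omega$ is connected, $n_1-1=\nabla\cdot\mathbf B$ for some $\mathbf B\in C_c^\infty(\omega;\mathbb R^d)$. Then $E=\nabla\cdot(\vartheta'\mathbf B+n\nabla\phi)$, and this field vanishes at $\tau=1$. Cutting it off near $\tau=1$ gives $\mathbf J\in C_c^\infty(G;\mathbb R^d)$ with $E-\nabla\cdot\mathbf J$ arbitrarily small for $\tau\in[0,1]$.

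Decompose $-\mathbf J$ by (2.1) with $\nu=1$, and apply Proposition 2.4 to its $2d$ terms in turn. The density at $\tau=1$ is unchanged, and we may take $n_*=5^{-2d}\min n$. The correction above finishes the proof. ∎

## 3. Construction of the Therapies. Proof of Theorem 1.2

In this section $\mathbf c=0$, $\varepsilon=\chi^{-1/2}$ and $g=S_c(\mathbf s-s_0)$. Constants never depend on $\chi$. The oxygen equation reads

$$gu=-\partial_t\sigma+D_\sigma\Delta\sigma+\gamma(\beta-\sigma)-h(\sigma)u.\tag{3.1}$$

We will construct positive solutions of the cell equation and define $g$ by (3.1). To *steer* one state to another means to do so with $|g|\le S_c\delta\mathbf 1_\omega$.

Spatially constant solutions with $g=0$ satisfy

$$m'=\rho(\varsigma)m(\alpha-m),\qquad\varsigma'=\gamma(\beta-\varsigma)-h(\varsigma)m.\tag{3.2}$$

Fix $m_*\in(0,\alpha)$, and fix $\sigma_-\in(\sigma_*,\sigma_\alpha)$ with $\gamma(\beta-\sigma_-)>3\alpha h(\sigma_-)$. The set $\mathcal K=[m_*,2\alpha]\times[\sigma_-,2\beta]$ is positively invariant for (3.2). Let $\mathcal K'$ be a compact neighborhood of it in $(0,3\alpha)\times(\sigma_*,3\beta)$. We write $\mu=mh(\varsigma)$; this quantity is bounded above and below by positive constants on $\mathcal K'$.

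One round of therapy has three stages. The first destroys cells in $\omega$. The second refills $\omega$ from the rest of the domain. The third makes the state exactly constant again.

### 3.1. Destruction of Cells in $\omega$

**Lemma 3.1.** *Let $\Gamma>0$. There are a compact set $K\subset\omega$ and constants $t_*,C_k>0$ such that the following holds for $t_0\le t_*$ and $\chi\ge\chi(t_0)$. Each constant state $[m_0,\varsigma_0]\in\mathcal K$ can be steered, in a time $t_1\in[t_0,2t_0]$, to*
$$u=m_1(1+R),\qquad\sigma=\varsigma_1+\varepsilon^2D_u\log(1+R).\tag{3.3}$$
*Here $[m_1,\varsigma_1]$ is the solution of (3.2) at time $t_1$, $\operatorname{supp}R\subset K$, and $\|R\|_{C^k}\le C_kt_0$ for every $k$. Moreover, $|\bar u(t)-m_0|\le C_0t_0$ throughout, and $\bar u(t_1)\le m_0-\Gamma t_0$.*

*Proof.* Take a periodic $\eta$-motion with $\eta h(3\beta)\le S_c\delta/2$, equal to $[1,0]$ outside $K$. Let $X(y,\tau)$ be its flow and $\tilde n(y,\tau)=n(X(y,\tau),\tau)$, so that $\tilde n\det DX=1$.

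Let $[m,\varsigma]$ solve (3.2), put $\tau=\varepsilon^{-1}\int_0^t\sqrt\mu$, and seek

$$\sigma=\varsigma+\varepsilon\sqrt\mu\,\Phi(x,\tau)+\varepsilon^2D_u\log(u/m).$$

The last term cancels the diffusion of the cells, and their equation becomes

$$\partial_tu+\tau'\nabla\cdot(u\nabla\Phi)=\rho(\sigma)u(\alpha-u).$$

With $u(X(y,\tau),t)=\tilde n(y,\tau)U(y,t)$, this is the ordinary differential equation

$$\partial_tU=\rho(\sigma)U(\alpha-\tilde nU),\qquad U(y,0)=m_0.$$

By periodicity, for $m_*/2\le U\le3\alpha$ all derivatives of its right side in $(y,U)$ are bounded uniformly in $t$ and small $\varepsilon$. Hence $\|U/m-1\|_{C^k}\le C_kt$ for $t\le2t_*$, if $t_*$ is small. Outside $K$ we have $U=m$ and $g=0$.

We have $\partial_t\sigma=\varsigma'+\mu\partial_\tau\Phi+O(\varepsilon)$ and $\Delta\sigma=O(\varepsilon)$. Thus (3.1) gives

$$g=h(\varsigma)\Big(\frac mU\,\frac{1-\partial_\tau\Phi}{n}-1\Big)+O(\varepsilon),$$

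which is admissible when $t_*$ and $\varepsilon$ are small. Stopping at a time $t_1\in[t_0,2t_0]$ with $\tau(t_1)\in2\mathbb N$ gives (3.3).

Finally, $\int u\,dx=\int U\,dy$ and $\int\tilde n\,dy=\int n^2dx$. Therefore

$$\bar u'\le C-c\int_\Omega n^2(x,\tau(t))\,dx,$$

with $C,c$ independent of the motion. The factor $\varepsilon\tau'=\sqrt\mu$ also has upper and lower bounds independent of the motion. Hence

$$\bar u(t_1)-m_0\le t_1\Big(C-c'\int_0^2\!\int_\Omega n^2\Big).$$

By Proposition 2.5(a), the motion can be chosen so that the bracket is at most $-\Gamma$. ∎

### 3.2. Refilling

The other two stages use a common change of unknowns. Let $N(x,t)>0$ be smooth, and let $N-1$, $w$ and $r$ be supported in a compact subset of $\omega$. Let $L=-N^{-1}\nabla\cdot(N\nabla\,\cdot)$ with Neumann conditions. Put

$$u=Nv,\qquad\sigma=\Sigma+\varepsilon^2D_u\log N+\varepsilon^3w,\qquad p=\chi\Sigma+\varepsilon w,$$

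and consider, with Neumann conditions,

$$
\begin{cases}
\partial_tv=-D_uLv+vLp-\nabla v\cdot\nabla p+v\big[\rho(\sigma)(\alpha-Nv)-N_t/N\big],\\
\partial_t\Sigma=-D_\sigma L\Sigma+\gamma(\beta-\Sigma)-h(\Sigma)v+\varepsilon^2r.
\end{cases}\tag{3.4}
$$

The first equation is exactly the cell equation. The second and (3.1) give

$$gu=h(\Sigma)v-h(\sigma)Nv-D_\sigma\nabla\log N\cdot\nabla\Sigma-\varepsilon^2r-(\partial_t-D_\sigma\Delta+\gamma)(\sigma-\Sigma),\tag{3.5}$$

which vanishes outside $\omega$.

Let $H^k_{\mathbf n}$ be the space of functions in $H^k$ with zero normal derivative. Since $d\le3$, the map $\mathcal B(a,\psi)=aL\psi-\nabla a\cdot\nabla\psi$ satisfies

$$\|\mathcal B(a,\psi)\|_{H^1}\le C\|a\|_{H^2}\|\nabla\psi\|_{H^2}.$$

For fixed $\varepsilon$, and for the choices of $w,r$ below, (3.4) thus consists of two heat equations with a nonlinearity that is locally Lipschitz from $H^2_{\mathbf n}\times H^3_{\mathbf n}$ to $H^1\times H^2_{\mathbf n}$. The contraction principle gives a local solution in $C(H^2_{\mathbf n}\times H^3_{\mathbf n})\cap L^2(H^3\times H^4)$. It continues as long as the bounds below hold.

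To measure the distance from constant states we use

$$\mathcal Y(u,\sigma)=\varepsilon^{-1}\|u-\bar u\|_{H^2}+\varepsilon^{-2}\|\sigma-\bar\sigma\|_{H^3}.$$

**Lemma 3.2.** *If $t_0$ is small and $\chi\ge\chi(t_0)$, the state (3.3) can be steered in time $t_0$ to a state with $\mathcal Y\le C(t_0)\varepsilon$. Throughout, $|u-m_1|+|\sigma-\varsigma_1|\le Ct_0$. The final mean $\bar\sigma$ lies within $C(t_0)\varepsilon^2$ of $[\sigma_-,2\beta]$.*

*Proof.* ***Step 1:** An approximate solution.* Take $w=r=0$ and

$$N=1+\vartheta(t/t_0)\big[R-t\rho(\varsigma_1)m_1R(1+R)\big],$$

where $\vartheta$ is smooth, equals $1$ near $0$, and vanishes near $1$. Then $|N-1|\le Ct_0$ and $|N_t|\le C$. The initial data for (3.4) are the constants $m_1$ and $\varsigma_1$.

Define $m(t)$, $\varsigma(t)$ and a function $\Psi(x,t)$ of zero mean by $[m,\varsigma](0)=[m_1,\varsigma_1]$ and

$$\varsigma'=\gamma(\beta-\varsigma)-h(\varsigma)m,\qquad L\Psi=\frac{m'}m-\rho(\varsigma)(\alpha-Nm)+\frac{N_t}N.$$

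The solvability condition for $\Psi$ is the differential equation for $m$. It gives $|m'|\le C$. For small $t_0$ we therefore have $[m,\varsigma]\in\mathcal K'$ and $\varsigma\in[\sigma_-,2\beta]$. Next define $\Theta$ by

$$\mu\Theta=-\partial_t\Psi-D_\sigma L\Psi-(\gamma+h'(\varsigma)m)\Psi.$$

Since $L\Psi$ is constant near $\partial\Omega$, we have $\partial_{\mathbf n}\Theta=0$. The choice of $N_t(0)$ gives $\Psi(0)=0$, and $\Psi=\Theta=0$ near $t_0$. Each derivative of $N,\Psi,\Theta$ is bounded uniformly in $\chi$ and in the initial state. In Steps 2 and 3, constants may depend on $t_0$.

***Step 2:** The error equations.* Write

$$v=m(1+\varepsilon\hat a),\qquad\hat a=a+\varepsilon\Theta,\qquad\Sigma=\varsigma+\varepsilon^2(\Psi+\psi).$$

Then $a(0)=-\varepsilon\Theta(0)$, $\psi(0)=0$, and

$$\partial_ta=-D_uLa+\varepsilon^{-1}L\psi+F_1,\qquad\partial_t\psi=-D_\sigma L\psi-\varepsilon^{-1}\mu a+F_2,$$

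where

$$
\begin{aligned}
F_1={}&-\varepsilon(\partial_t\Theta+D_uL\Theta)+\mathcal B(\hat a,\psi)-\nabla\hat a\cdot\nabla\Psi\\
&+\varepsilon^{-1}(1+\varepsilon\hat a)\big[\rho(\sigma)(\alpha-Nv)-\rho(\varsigma)(\alpha-Nm)\big],\\
F_2={}&-(\gamma+h'(\varsigma)m)\psi-\varepsilon^{-2}\big[(h(\Sigma)-h(\varsigma))v-h'(\varsigma)m(\Sigma-\varsigma)\big].
\end{aligned}
$$

Let $Y^2=\|a\|_{H^2}^2+\|\nabla\psi\|_{H^2}^2+\varepsilon^2\|\psi\|^2$. The $H^2$ norms of $v-m$, $\Sigma-\varsigma$ and $\sigma-\varsigma$ are at most $C\varepsilon(Y+\varepsilon)$. The bracket in $F_2$ is quadratic in these differences. Therefore, while $Y\le1$,

$$\|F_1\|_{H^1}+\|\nabla F_2\|_{H^1}+\varepsilon\|F_2\|\le C(Y+\varepsilon),\qquad\partial_{\mathbf n}F_2=0.$$

***Step 3:** The energy estimate.* With the norm and scalar product of $L^2(N\,dx)$, set

$$\mathcal E=\mu\big(\|a\|_N^2+\|La\|_N^2\big)+\|\nabla\psi\|_N^2+\|\nabla L\psi\|_N^2+\varepsilon^2\|\psi\|_N^2.$$

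By elliptic regularity, $\mathcal E$ is equivalent to $Y^2$. Since $L$ is self-adjoint, the terms of order $\varepsilon^{-1}$ cancel in $\mathcal E'$. The only remaining contribution of the singular coupling is $-2\varepsilon\mu(a,\psi)_N$, which is $O(Y^2)$.

The time derivatives of $\mu$, $N$ and $L$ also contribute $O(Y^2)$, because $\partial_tL=-\nabla(N_t/N)\cdot\nabla$ is of first order. We estimate $(\nabla La,\nabla F_1)_N$ and $(L^2\psi,LF_2)_N$ by Young's inequality, using the dissipation $\|\nabla La\|_N^2+\|L^2\psi\|_N^2$. This yields

$$\mathcal E'\le C(\mathcal E+\varepsilon^2),\qquad\mathcal E(0)\le C\varepsilon^2.$$

For small $\varepsilon$, Gronwall's inequality shows that the solution exists on $[0,t_0]$ and that $Y\le C\varepsilon$. By (3.5), $g=h(\varsigma)(1/N-1)+O(\varepsilon^2)$, which is admissible when $t_0$, and then $\varepsilon$, is small. The stated bounds follow from Step 1 and $Y\le C\varepsilon$. ∎

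### 3.3. Exact Return to a Constant State

Now let $L=-\Delta$, and let $P$ be the spectral projection onto its Neumann eigenvalues in $(0,\lambda]$. Fix a nonzero $\zeta\in C_c^\infty(\omega;[0,1])$. We use the spectral inequality [2, Theorem 1]: there is $C$ such that

$$\|PF\|^2\le e^{C\sqrt\lambda}\int_\Omega\zeta|PF|^2\qquad\text{for all }F\in L^2(\Omega),\ \lambda\ge1.\tag{3.6}$$

**Lemma 3.3.** *For each $t_0\in(0,1]$ there is $\nu>0$ such that the following holds for all large $\chi$. Every state in $H^2_{\mathbf n}\times H^3_{\mathbf n}$ with $[\bar u,\bar\sigma]\in\mathcal K'$ and $\mathcal Y\le\nu$ can be steered in time $t_0$ to a constant state. The trajectory stays within $O(\varepsilon)$ of the solution of (3.2) that starts from the initial means.*

*Proof.* ***Step 1:** The equations.* Take $N=1$ in (3.4). Write $v=m(1+\varepsilon a)$ and $\Sigma=\varsigma+\varepsilon^2\psi$, where now $m=\bar v$ and $\varsigma=\bar\Sigma$. Put

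$$X=\|a\|_{H^2}+\|\psi\|_{H^3}+\|w\|_{H^3}+\|r\|_{H^3}.$$

While $X\le1$, the means satisfy (3.2) up to $O(\varepsilon)$. Hence $\mu$, $1/\mu$ and $\mu'$ are bounded. Taylor's formula gives, modulo functions of $t$ alone,

$$
\begin{aligned}
\partial_ta&=-D_uLa+\varepsilon^{-1}L\psi+q_1a+\varepsilon q_2\psi+(L+\varepsilon^2q_2)w+G_1,\\
\partial_t\psi&=-D_\sigma L\psi-\varepsilon^{-1}\mu a+q_3\psi+r+G_2.
\end{aligned}
$$

The $q_i$ are bounded functions of $t$, and $q_2=\rho'(\varsigma)(\alpha-m)$ has bounded derivative. The remainders satisfy $\|G_1\|_{H^1}+\|G_2\|_{H^2}\le CX^2$ and $\partial_{\mathbf n}G_2=0$.

***Step 2:** A feedback.* On an interval $[0,\ell]$ with $\ell\le1$, let $\vartheta(t)=1-|2t/\ell-1|$ and choose

$$w=-A\vartheta\zeta\,(1+\varepsilon^2q_2L^{-1})Pa,\qquad r=-A\vartheta\zeta\,P\psi,\qquad A=e^{C'\sqrt\lambda}.$$

Consider

$$Z^2=\mu\|L^{-1/2}Pa\|^2+\|P\psi\|^2,\qquad\mathcal E=\mu\|La\|^2+\|L^{3/2}\psi\|^2.$$

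The terms of order $\varepsilon^{-1}$ cancel in the derivatives of both. The feedback contributes to $(Z^2)'$ the term

$$-2A\vartheta\int_\Omega\zeta\big(\mu|(1+\varepsilon^2q_2L^{-1})Pa|^2+|P\psi|^2\big).$$

By (3.6), for $C'$ large and $\varepsilon$ small, both independently of $\lambda$,

$$(Z^2)'\le(C-\lambda\vartheta)Z^2+CZX^2.$$

Moreover, $\mu\|L^{3/2}a\|^2+\|L^2\psi\|^2\ge\lambda\mathcal E-\lambda^4Z^2$ and $\|w\|_{H^3}^2+\|r\|_{H^3}^2\le CA^2\lambda^4Z^2$. The energy estimate of Lemma 3.2 therefore gives

$$\mathcal E'\le(C-c\lambda)\mathcal E+CA^2\lambda^4Z^2.$$

Hence $\mathcal V=\mathcal E+A^2\lambda^4Z^2$ satisfies

$$X^2\le C\mathcal V,\qquad\mathcal V\le e^{C\sqrt\lambda}\mathcal E,\qquad\mathcal V'\le(C-c\lambda\vartheta)\mathcal V+CA\lambda^2\mathcal V^{3/2}.$$

Put $y=\mathcal E^{1/2}$. A continuity argument gives constants $C_1,c_1>0$ such that $y(0)\le e^{-C_1\sqrt\lambda}$ implies

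$$X\le e^{C_1\sqrt\lambda}y(0),\qquad y(\ell)\le e^{C_1\sqrt\lambda-c_1\lambda\ell}y(0),\qquad|g|\le\varepsilon^2\ell^{-1}e^{C_1\sqrt\lambda}y(0).$$

The last bound follows from (3.5), since $\|\partial_tPa\|\le CX/\varepsilon$ and $\partial_tw$ appears there with the factor $\varepsilon^3$.

***Step 3:** Iteration.* Use consecutive intervals of length $\ell_j=2^{-j}t_0$, with $\lambda_j=16^j\Lambda$ for $j\ge1$. The function $w$ vanishes at their endpoints, so $\sigma$ is continuous in time. Let $y_j$ be the value of $y$ at the start of the $j$-th interval. If $\Lambda=\Lambda(t_0)$ is large and $y_j\le e^{-2C_1\sqrt{\lambda_j}}$, then

$$y_{j+1}\le e^{-c_1\Lambda t_08^j}\le e^{-2C_1\sqrt{\lambda_{j+1}}},\qquad|g|\le\varepsilon^2.$$

The induction starts if $\nu$ is small. Hence $X\to0$ as $t\to t_0$, and the final state is constant. ∎

### 3.4. Proof of Theorem 1.2 and of the Sufficiency in Theorem 1.3

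*Proof.* ***Step 1:** One round.* Apply Lemmas 3.1, 3.2 and 3.3 in turn. During the last two stages, $\bar u'\le\alpha\bar u\max_{[0,3\beta]}\rho\le C_*$, where $C_*$ does not depend on the motion. We use Lemma 3.1 with $\Gamma=32\alpha/T+2C_*$.

For $t_0$ small and then $\chi$ large, each $[m_0,\varsigma_0]\in\mathcal K$ is steered, in a time between $3t_0$ and $4t_0$, to a constant state $[m_2,\varsigma_2]$ with

$$m_2\le m_0-32\alpha t_0/T,\qquad|\bar u(t)-m_0|\le Ct_0\quad\text{throughout}.$$

Also $\varsigma_2\in[\sigma_-,2\beta]$. Indeed, the field (3.2) points strictly inward at both ends of this interval, and during the third stage this compensates the errors $O(\varepsilon)$.

***Step 2:** Repetition.* Start from any constant state in $\mathcal K$. Whenever the state is constant and $m\ge m_*$, perform a round. If $m<m_*$ at the end of a round, take $g=0$ until $m$ has grown to $m_*$.

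The level $m_*$ is first crossed after at most $T/(16t_0)+1$ rounds, hence by time $T/2$ if $t_0\le T/16$. The resulting strong solution is global and bounded, and

$$|\bar u(t)-m_*|\le Ct_0\qquad\text{for }t\ge T/2.$$

Taking $m_*=\min\{\eta,\alpha\}/2$ and $t_0$ small proves Theorem 1.2.

***Step 3:** Prescribing the shape.* Let $\omega=\Omega$. The functions $m_*n_1$, with $m_*\in(0,\alpha)$ and $n_1$ as in Proposition 2.5(b), are dense in $\{u_T\in L^2:u_T\ge0,\ \bar u_T\le\alpha\}$. Fix one of them.

Follow Step 2, but begin no round after time $T-5t_0$. On $[T-t_0,T]$ the state then solves (3.2), and $|m-m_*|\le Ct_0$. Choose $t'$ with $\varepsilon^{-1}\int_{t'}^T\sqrt\mu=1$, so that $T-t'=O(\varepsilon)$.

On $[t',T]$ apply the construction of Lemma 3.1 to the motion of Proposition 2.5(b). The control is admissible, and

$$u(T)=m(T)\,n(\cdot,1)+O(\varepsilon).$$

This is as close to $m_*n_1$ as we wish. ∎

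## 4. The Limit of Strong Oxytaxis. Proof of Theorems 1.3 and 1.4

### 4.1. Necessity in Theorem 1.3

**Lemma 4.1.** *Let $\chi_j\to\infty$, and let $[u_j,\sigma_j]$ be strong solutions on $[0,T]$ with $\mathbf c=0$, $0\le\mathbf s_j\le1$ and $\sigma_j\le2\beta$. Suppose that $\bar u_j(0)$ is bounded and that $\|\nabla\sigma_j(0)\|\le M$. Then $u_j$ is bounded in $L^2(Q)$, and a subsequence of $\sigma_j$ converges in $L^2(H^1)$ to a function $\sigma$ with $\|\nabla\sigma(t)\|\le Me^{-\gamma t}$.*

*Proof.* Integration of the cell equation gives

$$\frac d{dt}\int_\Omega u_j+\rho_{\min}\int_\Omega u_j^2\le C\int_\Omega u_j.\tag{4.1}$$

Thus $u_j$ is bounded in $L^\infty(L^1)\cap L^2(Q)$, and $\sigma_j$ is bounded in $L^2(H^2)\cap H^1(L^2)$. Testing the cell equation by $\sigma_j$ gives

$$\chi_j\int_Qu_j|\nabla\sigma_j|^2=\Big[\int_\Omega u_j\sigma_j\Big]_0^T-\int_Qu_j\big(\partial_t\sigma_j+D_u\Delta\sigma_j+\sigma_j\rho(\sigma_j)(\alpha-u_j)\big)\le C.$$

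Along a subsequence, $u_j\rightharpoonup u$ in $L^2(Q)$ and $\sigma_j\to\sigma$ in $L^2(H^1)$. Since $u_j\nabla\sigma_j\to0$ in $L^1(Q)$, we have $u\nabla\sigma=0$. Also

$$\partial_t\sigma-D_\sigma\Delta\sigma-\gamma(\beta-\sigma)=F,\qquad|F|\le Cu.$$

Now $\Delta\sigma=0$ almost everywhere on $\{\nabla\sigma=0\}$, so $F\Delta\sigma=0$. Testing by $-\Delta\sigma$ proves the claim. ∎

*End of the proof of Theorem 1.3.* Let $\chi_j\to\infty$, and suppose that $u_j(T)\in\mathcal R_{\chi_j}(T)$ converges to $u_T$. Clearly $u_T\ge0$.

Since $S_c\delta\le h(\beta)$, the maximum principle gives $\sigma_j\le\beta$. By Lemma 4.1 with $M=0$, a subsequence of $\sigma_j$ converges to a function $\sigma(t)$ of time alone. The inequality $u(\alpha-u)\le\alpha(\alpha-u)$ then gives

$$\bar u_j'\le\alpha\rho(\sigma(t))(\alpha-\bar u_j)+r_j,\qquad r_j\to0\ \text{in }L^1(0,T).$$

As $\bar u_j(0)=\alpha$, we conclude that $\bar u_T\le\alpha$. ∎

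### 4.2. Proof of Theorem 1.4

*Proof.* Let $\mathbf s\equiv s_0$. By parabolic regularity and the maximum principle, the solution is smooth and $u>0$ for $t>0$. All estimates below hold after a time that may depend on the solution. Their constants do not depend on the data, and depend on $\chi$ only where indicated.

***Step 1:** Eventual bounds.* Comparison gives $\limsup_{t\to\infty}\max\sigma\le\beta$. Inequality (4.1) and the $H^1$ estimate for $\sigma$ then give

$$\bar u(t)+\|\nabla\sigma(t)\|+\int_t^{t+1}\big(\|u\|^2+\|\sigma\|_{H^2}^2\big)\le M.\tag{4.2}$$

Testing by $u$ and using Ladyzhenskaya's inequality, we obtain

$$\frac d{dt}\|u\|^2\le C_\chi\big(1+\|\nabla\sigma\|^2\|\sigma\|_{H^2}^2\big)\|u\|^2.$$

The uniform Gronwall lemma gives $\|u\|\le C_\chi$. As $d=2$, the usual parabolic bootstrap then bounds $[u,\sigma]$ in every $C^k$, with constants depending on $\chi$. Finally,

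$$(\partial_t-D_\sigma\Delta)(\sigma-\sigma_*)+\Big(\gamma+\frac{h(\sigma)u}{\sigma-\sigma_*}\Big)(\sigma-\sigma_*)=\gamma(\beta-\sigma_*)>0.$$

The coefficient in parentheses lies in $[\gamma,C_\chi]$, so eventually $\sigma-\sigma_*\ge c_\chi>0$.

***Step 2:** The entropy becomes small.* Put $z=\int_{\sigma_*}^\sigma h^{-1/2}$ and $k=h'/(2\sqrt h)$. For $\sigma\in(\sigma_*,2\beta]$, the quantities $z$, $\sqrt h$ and $1/k$ are comparable, and

$$\partial_tz=D_\sigma(\Delta z+k|\nabla z|^2)+\gamma(\beta-\sigma)h^{-1/2}-h^{1/2}u.\tag{4.3}$$

Integration, Jensen's inequality and (4.2) give

$$\bar z'\ge c\int_\Omega\frac{|\nabla z|^2}z+\frac c{\bar z}-C.$$

Hence eventually $\bar z\ge c_0>0$ and $\int_t^{t+1}\!\int_\Omega|\nabla z|^2/z\le C$. Since $z|\nabla z|\le C|\nabla\sigma|$, Hölder's inequality yields

$$\int_t^{t+1}\|\nabla z\|^2\le C\Big(\int_t^{t+1}\|\nabla\sigma\|^2\Big)^{1/3}.$$

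By (4.2) and Lemma 4.1, applied on a long interval ending at $t+1$, the right side is as small as we wish once $\chi$ exceeds a threshold independent of the data. Consequently there are arbitrarily large times at which

$$\mathcal F=\frac12\|\nabla z\|^2+\frac1\chi\int_\Omega\Big(u\log\frac u\alpha-u+\alpha\Big)$$

is less than $\nu_1^2/2$, where $\nu_1$ is the constant of Lemma A.1.

***Step 3:** Convergence.* Test (4.3) by $-\Delta z$, and the cell equation by $\chi^{-1}\log(u/\alpha)$. The terms $\int\nabla u\cdot\nabla\sigma$ cancel. Using $h'>0$ and $\limsup\max\sigma\le\beta$, we obtain for large $t$

$$\mathcal F'\le-D_\sigma\int_\Omega\Delta z\,(\Delta z+k|\nabla z|^2)-\frac\gamma2\|\nabla z\|^2-\frac1\chi\int_\Omega\rho(\sigma)u(u-\alpha)\log\frac u\alpha.$$

By Lemma A.1, the first integral is nonnegative while $\mathcal F\le\nu_1^2/2$. Hence $\mathcal F$ is eventually nonincreasing, and the last two terms are integrable in time.

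By the $C^k$ bounds and the connectedness of $\Omega$, $u$ converges uniformly to $0$ or to $\alpha$. In the first case, the inequality

$$\frac d{dt}\int_\Omega\log u\ge-\frac{\chi^2}{4D_u}\|\nabla\sigma\|^2+\int_\Omega\rho(\sigma)(\alpha-u)$$

would give $\int\log u\to+\infty$, which is impossible. Thus $u\to\alpha$, and comparison gives $\sigma\to\sigma_\alpha$. This proves part 1.

***Step 4:** The therapy.* By interpolation, the convergence holds in $H^2\times H^3$. We wait until the state is so close to $[\alpha,\sigma_\alpha]$ that Lemma 3.3 steers it to a constant state in $\mathcal K$. Section 3.4 then proves part 2. ∎

## 5. Optimal Therapies over Long Horizons. Proof of Theorem 1.5

*Proof.* Since $S_c<f(\beta)$, every admissible state satisfies $\sigma\le\max\{\beta,\|\sigma_0\|_{L^\infty}\}$. By (4.1), $\bar u$ is bounded. Using (4.1) again, and testing the oxygen equation by $\sigma-\beta$, we obtain

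$$\int_Q\big(u^2+(\sigma-\beta)^2+|\nabla\sigma|^2\big)\le C\Big(1+\int_Qu\Big).\tag{5.1}$$

***Step 1:** The optimal cost.* Let $0<\eta<1/2$. Take $\mathbf c=0$ and the therapy of Theorem 1.4 with $s_0=\delta=\eta$. Then $\mathbf s\le2\eta$, the terminal cost is bounded as $T\to\infty$, and eventually $\bar u\le\eta$. By (5.1), $\limsup_TV_\chi(T)/T\le C\eta$ for all large $\chi$. This proves part 1.

***Step 2:** Persistence.* Test the cell equation by $1/(u+\nu)$, with $\nu>0$. Young's inequality gives

$$\Big[\int_\Omega\log(u+\nu)\Big]_0^T\ge-\frac{\chi^2}{4D_u}\int_Q|\nabla\sigma|^2+\alpha\rho_{\min}\int_Q\frac u{u+\nu}-C\int_Qu-Cc_{max}.$$

The same inequality holds at intermediate times. Since $\log u_0\in L^1$, it shows that $u>0$ almost everywhere. Its left side is bounded above uniformly in $T$ and $\nu\le1$. Letting $\nu\to0$ and using (5.1), we get

$$T\le C(1+\chi^2)\Big(1+\int_Qu\Big),$$

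which is part 2.

***Step 3:** Steady states.* Let $[u,\sigma]$ be a steady state with $u\not\equiv0$. Elliptic regularity and the maximum principle give $u\in C^1(\overline\Omega)$, $u>0$ and $\sigma\le\beta$.

Since $\int\rho(\sigma)u(\alpha-u)=0$, the quantities $\bar u$ and $\|u\|^2$ are comparable. The $H^2$ estimate for the oxygen gives $\|\beta-\sigma\|_{L^\infty}\le C\|u\|$. If $\|u\|$ is small, it follows that

$$f(\sigma)-(1-\mathbf s)S_c\ge b_0:=\tfrac12\big(f(\beta)-S_c\big)>0.$$

Testing the cell equation by $\log(u/\alpha)$ shows that $\int\nabla u\cdot\nabla\sigma\ge0$. Testing the oxygen equation by $u$ therefore gives

$$b_0\|u\|^2\le\gamma\int_\Omega(\beta-\sigma)u\le C\|u\|^3.$$

Hence $\|u\|$ is bounded below independently of $\chi$ and $\mathbf s$. This proves part 3.

Finally, $\frac1T\int_0^T\bar u_T^*\le C(V_\chi(T)/T)^{1/2}$. For large $\chi$, parts 1 and 2 place all limit points of this average in $(0,c_*)$. By part 3, no steady state has its mean in that interval. ∎

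## A. Appendix

**Lemma A.1.** *Let $d=2$ and $c_0>0$. There is $\nu_1>0$ with the following property. Let $\sigma$ be smooth on $\overline\Omega$, with $\sigma_*<\sigma\le2\beta$ and $\partial_{\mathbf n}\sigma=0$, and define $z,k$ as in Section 4.2. If $\bar z\ge c_0$ and $\|\nabla z\|\le\nu_1$, then*
$$\mathcal D:=\int_\Omega\Delta z\,(\Delta z+k|\nabla z|^2)\ge0.$$

*Proof.* Put

$$B=D^2z-k\nabla z\otimes\nabla z,\qquad I_1=\int_\Omega k^2|\nabla z|^4,\qquad I_2=-\frac12\int_\Omega h''|\nabla z|^4\ge0.$$

Since $dk/dz=h''/2-k^2$, integration by parts gives

$$\int_\Omega k|\nabla z|^2\Delta z=I_1+I_2-2\int_\Omega k\,D^2z(\nabla z,\nabla z).$$

This identity has two consequences:

$$\mathcal D=\|\Delta z\|^2-\|D^2z\|^2+\|B\|^2+I_2,\qquad2I_1\le I_2+4\sqrt{I_1}\,\|B\|.$$

The second gives $I_1\le I_2+4\|B\|^2$, and so $\|D^2z\|^2\le10(\|B\|^2+I_2)$. The Neumann condition gives $\|\Delta z\|^2-\|D^2z\|^2\ge-C\int_{\partial\Omega}|\nabla z|^2$. By the trace inequality,

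$$\mathcal D\ge\tfrac1{20}\|D^2z\|^2-C\|\nabla z\|^2.$$

Suppose that $\mathcal D<0$. Then $\|z-\bar z\|_{L^\infty}\le C\|z-\bar z\|_{H^2}\le C\nu_1$. For small $\nu_1$ it follows that $z\ge c_0/2$, and hence $k\le C$. Ladyzhenskaya's inequality now gives

$$\mathcal D\ge\|\Delta z\|^2-C\|\Delta z\|\,\|\nabla z\|_{L^4}^2\ge(1-C\nu_1)\|\Delta z\|^2\ge0,$$

a contradiction. ∎
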